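\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Err}{\mathsf{Err}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cost}{cost}

\title{Selecting Exactly $k$ Columns with the Optimal $\ell_p$ Ratio\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $p\ge2$, every matrix has $k$ columns whose span approximates it in entry-wise $\ell_p$ norm within a factor $(k+1)^{1-1/p}$ of the best rank-$k$ matrix. Dan, Wang, Zhang, Zhou and Ravikumar proved this and showed that the factor is sharp. Their algorithm tries all $k$-subsets, and the efficient variants developed for $p>2$ select more than $k$ columns. We ask whether the sharp factor needs the enumeration, and show that it does not. For every fixed $2<p<\infty$, we select exactly $k$ columns of an $n\times m$ matrix with ratio $(1+\eps)(k+1)^{1-1/p}$ in randomized time $2^{\poly(1/\eps)}\poly(n,m)$, for all $k$. For $p=\infty$ we obtain the ratio $(\sqrt2+\eps)(k+1)$ in deterministic polynomial time.

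The existence proof averages over a determinantal distribution defined by an optimal rank-$k$ matrix. Our algorithm needs neither that matrix nor a sample from that distribution. It runs an exchange walk, which need not mix, on a relaxed factorization. The analysis rests on a weighted, vector-valued extension of the determinant inequality of Dan et al.
\end{abstract}

\section{Introduction}

Replacing a data matrix by a matrix of low rank is a basic step in compression and learning. For $A\in\R^{n\times m}$ and a rank parameter $k\ge1$, the best achievable error in the entry-wise $\ell_p$ norm is
\begin{equation}\label{eq:lra}
\OPT=\min_{\rank(X)\le k}\|A-X\|_p .
\end{equation}
Values $p>2$ are appropriate when large errors on individual entries are costly. The singular value decomposition (SVD) solves \eqref{eq:lra} for $p=2$, while the case $p=\infty$ is NP-hard \cite{GS}. Approximation algorithms with strong guarantees for small $k$ appear in \cite{BBB,ABH}.

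In column subset selection (CSS), the approximation must be spanned by columns of $A$, which keeps it interpretable. A set $J$ of columns has error $\Err(A_J)=\min_Y\|A-A_JY\|_p$. For $p=2$, the best $k$ columns are within a factor $\sqrt{k+1}$ of $\OPT$ \cite{DRVW}, and columns meeting this bound can be found in polynomial time \cite{DR}. For general $p$, Chierichetti et al.\ \cite{CGK} proved the factor $k+1$. Dan et al.\ \cite{DWZ} improved it, for $p\ge2$, to
\[
c_{p,k}=(k+1)^{1-1/p},
\]
and gave a lower bound with the same leading constant.

Both \cite{CGK} and \cite{DWZ} find their $k$ columns by trying all $\binom mk$ subsets. Faster algorithms relax the problem. The bi-criteria algorithm in \cite{CGK,DWZ} selects $O(k\log m)$ columns and has ratio $O(c_{p,k})$. With that many columns, Woodruff and Yasuda \cite{WY} reach the ratio $O(k^{1/2-1/p})$, following work of Mahankali and Woodruff \cite{MW} on $p<2$. The exact-rank algorithm in \cite{CGK,DWZ} has ratio $O(c_{p,k}^3k\log m)$. It does not return columns, and its polynomial time bound assumes $k=O(\log n/\log\log n)$.

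This leaves a question that seems not to have been raised: \emph{can the sharp ratio itself be attained in polynomial time, with exactly $k$ columns?} For $p>2$ we know of no published algorithm of this kind even with ratio $O(c_{p,k})$. There are two reasons for doubt. First, the proof in \cite{DWZ} starts from an optimal solution of \eqref{eq:lra}, and any constant lost in computing one would be lost in the ratio. The closely related $\ell_p$ subspace approximation problem has no approximation scheme for $2<p<\infty$ unless $\mathrm P=\mathrm{NP}$ \cite{GRSW}. Second, the proof weights subsets by $p$-th powers of determinants. Such distributions can be sampled for $p\le2$ \cite{ALOV}, but for large exponents their normalizing constants are hard to approximate \cite{Ohs}. We show that the answer is nevertheless yes for every finite $p>2$, up to a factor $1+\eps$.

\subsection{Our Results}

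Throughout, $p$ is fixed and $k$ is part of the input. Implicit constants and degrees of polynomials depend only on $p$. We treat the SVD and $\ell_p$-norm minimization under linear constraints as polynomial-time primitives, and ignore their exponentially small numerical errors.

\begin{theorem}[Optimal ratio]\label{thm:main}
Let $2<p<\infty$. Given $A$, $k$ and $\eps>0$, a randomized algorithm running in time $2^{\poly(1/\eps)}\poly(n,m)$ returns a set $J$ of exactly $k$ columns such that, with probability at least $0.99$,
\[
\Err(A_J)\le(1+\eps)\,c_{p,k}\,\OPT .
\]
\end{theorem}

No algorithm that selects $k$ columns has a ratio below $c_{p,k}$, whatever its running time (Section~\ref{sec:lower}). At $p=\infty$ we come within a factor $\sqrt2$ of this limit.

\begin{theorem}[Maximum norm]\label{thm:inf}
For $p=\infty$, a deterministic algorithm running in time $\poly(n,m,1/\eps)$ returns exactly $k$ columns with $\Err(A_J)\le(\sqrt2+\eps)(k+1)\OPT$.
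\end{theorem}

One step of the proof of Theorem~\ref{thm:main} is useful separately. It turns any rank-$k$ approximation into $k$ columns, and reads only its right factor.

\begin{theorem}[Oblivious selection]\label{thm:obl}
Let $2\le p<\infty$ and $0<\eps<1$. Given $V\in\R^{k\times m}$ of rank $k$, one can sample in time $\poly(m,1/\eps)$ a $k$-set $J$ with $V_J$ invertible and the following property. There is an event $\mathcal G$ of probability at least $1-\eps$ such that, for every $A$,
\[
\Big(\E\big[\one_{\mathcal G}\|A-A_JV_J^{-1}V\|_p^p\big]\Big)^{1/p}\le(1+\eps)\,c_{p,k}\min_U\|A-UV\|_p .
\]
\end{theorem}

When $A$ has one row, this is $\ell_p$ regression in dimension $k$ from exactly $k$ labels. It extends the least-squares guarantee of Derezi\'nski and Warmuth \cite{DW}.

\subsection{Our Techniques}

\noindent\textbf{Notations:} We pad $A$ with zeros to make it $m\times m$. A selected padding column can be replaced by any other column. We assume $\rank(A)>k$, since otherwise Gaussian elimination gives error zero. Fix an optimal $X^*$ in \eqref{eq:lra} and put $\Delta^*=A-X^*$.

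The $i$-th column of $B$ is $B_i$, its $a$-th row is $B^a$, and $B^+$ is its pseudoinverse. We write $J+i$ and $L-j$ for adding and removing an element. Euclidean norms are denoted by $|\cdot|$, and $\|T\|_{2\to p}=\max_{|x|=1}\|Tx\|_p$. For a family $y$ of vectors, $\|y\|_{2,p}=(\sum_j|y_j|^p)^{1/p}$. In this notation a matrix stands for the family of its columns. The exterior power $\bigwedge^j\R^d$ carries the Euclidean norm in which the standard wedges $e_S$, $|S|=j$, are orthonormal.

\medskip\noindent\textbf{Analysis in Previous Work:} Write $X^*=UV$. Dan et al.\ average $\Err^p(A_J)$ with weights proportional to $|\det V_J|^p$. They bound the average by a bilinear inequality, which they prove by Riesz--Thorin interpolation and apply to the vector of minors $(\det V_J)_J$.

\medskip\noindent\textbf{A Walk That Need Not Mix:} Their inequality holds for every vector indexed by $k$-sets, whether or not it is a vector of minors. We use this extra generality. It allows any distribution whose probabilities have nearly the right proportions among the $k$-subsets of a typical $(k+1)$-set. An exchange walk reaches such a distribution in polynomial time, however slowly it mixes. This is an application of the local stationarity principle of Liu et al.\ \cite{LMRRW}.

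\medskip\noindent\textbf{Soft Factorizations:} We run the walk on a factor $H$ that may have many more than $k$ rows. Row $l$ is kept to an extent $\theta_l\in[0,1]$, subject to $\sum_l\theta_l^2\le k$. Our main inequality (Lemma~\ref{lem:wedge}) bounds the error caused by the parts that are not kept. That error can be negligible even when we have no nearly optimal rank-$k$ matrix.

\medskip\noindent\textbf{Rounding, Cutting and Branching:} We look for the factorization by the round-or-cut method \cite{CFLP}. Given a guess $\Delta$ for $\Delta^*$, we rescale the rows and columns of $A-\Delta$, in the spirit of Lewis weights \cite{Lew}, and inspect its singular values. They give a good factorization, or a half-space separating $\Delta^*$ from $\Delta$, or a short list of half-spaces one of which separates by a constant margin. Uniform convexity of $\ell_p$ limits how often the last outcome can occur. Similar increment arguments underlie weak regularity \cite{FK} and the global correlation rounding used in \cite{ABH}.

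\section{Analysis of Approximation Ratio}

We state two lemmas and deduce Theorems~\ref{thm:main} and~\ref{thm:obl} from them. The lemmas are proved in Sections~\ref{sec:walk} and~\ref{sec:search}.

\begin{definition}[Soft factorization]
A soft factorization of $A$ consists of a decomposition $A=\Delta+TH$, where $H\in\R^{d\times m}$ has rank at least $k$, and a vector $\theta\in[0,1]^d$ with $\kappa:=k+1-|\theta|^2\ge1$. With $\Theta=\diag(\theta)$, its cost is
\[
\cost=\|\Delta\|_p+\sqrt{5/\kappa}\;\|T\|_{2\to p}\,\|(I-\Theta)H\|_{2,p}.
\]
\end{definition}

Any $X$ of rank at most $k$ gives a soft factorization of cost $\|A-X\|_p$, with $d=k$ and $\theta=\one$.

\begin{lemma}[Rounding]\label{lem:round}
Let $2\le p<\infty$ and $0<\eps<1$. Given $H$ of rank at least $k$, one can sample in time $\poly(d,m,1/\eps)$ a $k$-set $J$ with $\rank(H_J)=k$ and the following property. There is an event $\mathcal G$ of probability at least $1-\eps$ such that every soft factorization $A=\Delta+TH$ satisfies
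\[
\Big(\E\big[\one_{\mathcal G}\|A-A_JH_J^+H\|_p^p\big]\Big)^{1/p}\le(1+\eps)\,c_{p,k}\cdot\cost .
\]
\end{lemma}

Theorem~\ref{thm:obl} is the case $H=V$, $\theta=\one$.

A \emph{cut at $\Delta$ with margin $\gamma$} is a half-space $\{\Delta':\ell(\Delta-\Delta')\ge\gamma\}$, where $\ell$ is linear and $|\ell(B)|\le\|B\|_p$ for all $B$.

\begin{lemma}[Factor, cut or branch]\label{lem:tri}
Let $2<p<\infty$ and $0<\eps<1$. Given $A$, $k$ and $\Delta$, a deterministic $\poly(m,1/\eps)$-time procedure returns one of the following:
\begin{enumerate}
\item[(i)] a soft factorization of $A$ with $d\le m$ and cost at most $\|\Delta\|_p+\eps$;
\item[(ii)] one cut at $\Delta$ with margin $\Omega(1/m)$;
\item[(iii)] at most $\poly(1/\eps)$ cuts at $\Delta$, each with margin $1/\poly(1/\eps)$.
\end{enumerate}
If $\|\Delta-\Delta^*\|_p\le2$, then in outcomes (ii) and (iii) some returned cut contains $\Delta^*$.
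\end{lemma}

\begin{algorithm}[t]
\caption{Selecting $k$ columns, for $A$ scaled so that $1/2\le\OPT\le1$.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Start with a queue containing the single polyhedron $\R^{m\times m}$.
\WHILE{the queue is not empty}
\STATE Remove a polyhedron $\mathcal K$. Skip it if it has no point of $\ell_p$ norm at most $1$.
\STATE Let $\Delta$ be the point of $\mathcal K$ of least $\ell_p$ norm, and apply Lemma~\ref{lem:tri}.
\STATE In outcome (i), draw $\lceil5/\eps\rceil$ independent sets $J$ by Lemma~\ref{lem:round}.
\STATE Otherwise, for each returned cut, add its intersection with $\mathcal K$ to the queue.
\ENDWHILE
\RETURN the drawn set $J$ with the smallest $\Err(A_J)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\eps<1/4$. Since $\|B\|_p\le\|B\|_F\le m\|B\|_p$, the SVD determines $\OPT$ within a factor $m$. One of $O(\log m)$ scalings of $A$ therefore has $1/2\le\OPT\le1$. We run Algorithm~\ref{alg:main} on each scaling and keep the best set.

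The polyhedra form a tree. Let $\Delta$ and $\Delta'$ be the least-norm points of a node and of a child obtained by a cut of margin $\gamma$. Then $\|\Delta-\Delta'\|_p\ge\gamma$. Their midpoint lies in the parent, so its norm is at least $\|\Delta\|_p$. Clarkson's inequality $\|\frac{x+y}2\|_p^p+\|\frac{x-y}2\|_p^p\le\frac12(\|x\|_p^p+\|y\|_p^p)$ gives
\[
\|\Delta'\|_p^p\ge\|\Delta\|_p^p+2(\gamma/2)^p .
\]
Nodes of norm above $1$ are skipped. Hence each path from the root has $O(m^p)$ outcomes of type (ii) and $\poly(1/\eps)$ outcomes of type (iii). Only the latter branch, so the tree has $2^{\poly(1/\eps)}m^p$ nodes. This proves the time bound.

For the correct scaling, a node containing $\Delta^*$ has $\|\Delta\|_p\le\OPT\le1$. It is not skipped, and $\|\Delta-\Delta^*\|_p\le2$. So it either has outcome (i) or has a child containing $\Delta^*$. As the tree is finite, we obtain a soft factorization of cost at most $\OPT+\eps\le(1+2\eps)\OPT$. By Lemma~\ref{lem:round} and Markov's inequality, each set drawn there satisfies
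\[
\Err(A_J)\le(1-2\eps)^{-1/p}(1+\eps)(1+2\eps)\,c_{p,k}\OPT
\]
with probability at least $1-\eps-(1-2\eps)=\eps$. Some draw succeeds with probability at least $1-e^{-5}>0.99$. Rescaling $\eps$ finishes the proof.
\end{proof}

\section{Analysis of the Exchange Walk}\label{sec:walk}

Let $b=(b_J)$ be a family in $\bigwedge^k\R^d$ indexed by the $k$-subsets of $[m]$. Let $y=(y_j)_{j\in[m]}$ be a family of scalars, or of vectors in $\R^d$. For $L=\{i_1<\dots<i_{k+1}\}$ put
\[
\Lambda(y,b)_L=\sum_{t=1}^{k+1}(-1)^{t+1}\,y_{i_t}\wedge b_{L-i_t},
\]
where wedging with a scalar means multiplication. When both families consist of complex scalars, this is the map $\Lambda$ of \cite{DWZ}, who prove that
\begin{equation}\label{eq:dwz}
\|\Lambda(y,b)\|_p\le M_p\|y\|_p\|b\|_p,\qquad M_p=(k+1)^{1-2/p},\quad 2\le p\le\infty .
\end{equation}

Let $\theta\in[0,1]^d$ with $\kappa=k+1-|\theta|^2\ge1$. Define $\Gamma$ on $\bigwedge^{k+1}\R^d$ by $\Gamma e_S=s(S)e_S$, where
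\begin{equation}\label{eq:s}
s(S)=\sum_{l\in S}(1-\theta_l)\ge\frac12\sum_{l\in S}(1-\theta_l^2)\ge\frac\kappa2 .
\end{equation}
In particular $\|\Gamma^{-1}\|\le2/\kappa\le\sqrt{5/\kappa}$. The following extension of \eqref{eq:dwz} is our main technical lemma.

\begin{lemma}\label{lem:wedge}
Let $2\le p\le\infty$ and let $b$ be any family in $\bigwedge^k\R^d$.
\begin{enumerate}
\item[(a)] For scalars $y_j$, we have $\|\Lambda(y,b)\|_{2,p}\le M_p\|y\|_p\|b\|_{2,p}$.
\item[(b)] For vectors $y_j$, we have $\|\Gamma^{-1}\Lambda(y,b)\|_{2,p}\le\sqrt{5/\kappa}\,M_p\|y\|_{2,p}\|b\|_{2,p}$.
\end{enumerate}
\end{lemma}

We first use it to prove the rounding lemma.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For $J\subseteq[m]$, let $h_J$ be the wedge of the columns $H_j$, $j\in J$, in increasing order, and let $\vol(J)=|h_J|$. Write $h=(h_J)_{|J|=k}$.

The walk starts from the greedy $k$-set, built by repeatedly adding the column of $H$ farthest from the current span. Its volume is at least $1/k!$ times the maximum \cite{CM}. In one step, the walk adds a uniformly random $i\notin J$ to form $L$, and then removes $j\in L$ with probability proportional to $\vol(L-j)^p$. It visits only sets of positive volume. Put
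\[
\delta=\eps/3,\qquad \zeta=\Big(\frac{\delta}{k+1}\Big)^p,\qquad t_0=\Big\lceil\frac{2(p+1)m^2k\log m}{\delta\zeta^2}\Big\rceil .
\]
We output the state at a uniformly random time $t\in\{0,\dots,t_0-1\}$.

\medskip\noindent\emph{Step 1: the error on one column.} Let $\vol(J)>0$, $i\notin J$ and $L=J+i$. Put $c=H_J^+H_i$ and $H_i^\perp=H_i-H_Jc$. The residual of column $i$ is
\[
R(J,i)=A_i-A_Jc=(\Delta_i-\Delta_Jc)+TH_i^\perp ,
\]
and the columns in $J$ have residual zero.

For a row $a$, the expression $\Lambda(\Delta^a,h)_L$ is alternating and multilinear in the $k+1$ vectors $(\Delta_{aj},H_j)$, $j\in L$. We may therefore replace the vector with index $i$ by $((\Delta_i-\Delta_Jc)_a,H_i^\perp)$. One term of the sum is then $\pm(\Delta_i-\Delta_Jc)_a\,h_J$. The others contain the factor $H_i^\perp$ and are orthogonal to $h_J$. Thus $\vol(J)\,|(\Delta_i-\Delta_Jc)_a|\le|\Lambda(\Delta^a,h)_L|$.

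Next, $\vol(J)|H_i^\perp|=|h_L|$. With $Y=(I-\Theta)H$ we have
\[
\Lambda(Y,h)_L=\sum_tH_{i_1}\wedge\dots\wedge(I-\Theta)H_{i_t}\wedge\dots\wedge H_{i_{k+1}}=\Gamma h_L ,
\]
where the last equality is checked on standard basis vectors. Altogether,
\begin{equation}\label{eq:col}
\vol(J)\,\|R(J,i)\|_p\le\Big(\sum_a|\Lambda(\Delta^a,h)_L|^p\Big)^{1/p}+\|T\|_{2\to p}\,|\Gamma^{-1}\Lambda(Y,h)_L| .
\end{equation}

\noindent\emph{Step 2: local stationarity.} Let $\nu=\nu_t$ be the law at time $t$, and let $\pi(J)\propto\vol(J)^p$. For $j\in L$ define, with $0/0=0$,
\[
q_L=\Big(\frac{\sum_{i\in L}\nu(L-i)}{\sum_{i\in L}\vol(L-i)^p}\Big)^{1/p},\qquad
\bar\nu(L,j)=q_L^p\vol(L-j)^p,\qquad
\zeta_t=\sum_{L}\sum_{j\in L}|\nu(L-j)-\bar\nu(L,j)| .
\]
After division by $m-k$, the quantities $\nu(L-j)$, $\bar\nu(L,j)$ and $\pi(L-j)$ are probability distributions $\mu,\bar\mu,\mu_\pi$ on pairs $(L,j)$. The law $\bar\mu$ has the same $L$-marginal as $\mu$, and the same conditional law of $j$ given $L$ as $\mu_\pi$. The chain rule for relative entropy gives
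\[
\KL(\nu_t\|\pi)=\KL(\mu\|\mu_\pi)=\KL(\mu\|\bar\mu)+\KL(\bar\mu\|\mu_\pi)\ge\frac{\zeta_t^2}{2m^2}+\KL(\nu_{t+1}\|\pi).
\]
Here we used Pinsker's inequality, and the fact that the map $(L,j)\mapsto L-j$ sends $\bar\mu$ to $\nu_{t+1}$ and $\mu_\pi$ to $\pi$. The greedy start gives $\KL(\nu_0\|\pi)\le\log(m^k(k!)^p)\le(p+1)k\log m$. Hence $\zeta_t\le\zeta$ for all but a $\delta$ fraction of the times $t<t_0$.

Let $\mathcal G$ be the event that $\zeta_t\le\zeta$ and that the output $J$ satisfies
\begin{equation}\label{eq:good}
\bar\nu(J+i,i)\ge(1-\delta)\,\nu(J)\qquad\text{for all }i\notin J .
\end{equation}
When $\zeta_t\le\zeta$, the sets violating \eqref{eq:good} have $\nu$-mass at most $\zeta/\delta\le\delta$. So $\Pr[\mathcal G]\ge1-2\delta$.

\medskip\noindent\emph{Step 3: averaging.} Fix $t$ with $\zeta_t\le\zeta$. Put $b_J=\nu(J)^{1/p}h_J/\vol(J)$, with $b_J=0$ if $\vol(J)=0$. Then $\|b\|_{2,p}=1$, and
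\[
|q_Lh_{L-j}-b_{L-j}|^p=|\bar\nu(L,j)^{1/p}-\nu(L-j)^{1/p}|^p\le|\bar\nu(L,j)-\nu(L-j)| .
\]
For any scalar or vector family $y$, H\"older's inequality now gives
\[
\sum_L|q_L\Lambda(y,h)_L-\Lambda(y,b)_L|^p\le(k+1)^{p-1}\zeta\max_j|y_j|^p\le\delta^p\|y\|_{2,p}^p .
\]
Combining this with Lemma~\ref{lem:wedge}, $M_p\ge1$ and $\|\Gamma^{-1}\|\le\sqrt{5/\kappa}$, we get
\begin{align*}
\Big(\sum_Lq_L^p|\Lambda(\Delta^a,h)_L|^p\Big)^{1/p}&\le(1+\delta)M_p\|\Delta^a\|_p,\\
\Big(\sum_Lq_L^p|\Gamma^{-1}\Lambda(Y,h)_L|^p\Big)^{1/p}&\le(1+\delta)M_p\sqrt{5/\kappa}\,\|Y\|_{2,p}.
\end{align*}
Multiply \eqref{eq:col} by $q_L$ and take the $\ell_p$ norm over all pairs $(J,i)$ with $\vol(J)>0$. Each $L$ occurs at most $k+1$ times, and $(k+1)^{1/p}M_p=c_{p,k}$. Therefore
\[
\Big(\sum_J\sum_{i\notin J}\bar\nu(J+i,i)\,\|R(J,i)\|_p^p\Big)^{1/p}\le(1+\delta)\,c_{p,k}\cdot\cost .
\]
The lemma follows from \eqref{eq:good}, since $(1+\delta)(1-\delta)^{-1/p}\le1+\eps$.
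\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wedge}]
By bilinear interpolation (Appendix~\ref{app:interp}), it suffices to treat $p=2$ and $p=\infty$ with complex coefficients. For $p=\infty$, both parts follow from the triangle inequality, the bound on $\|\Gamma^{-1}\|$, and $|y_j\wedge b_J|\le|y_j||b_J|$. For $p=2$, part (a) follows by applying \eqref{eq:dwz} to each coordinate of $b$.

It remains to prove (b) for $p=2$. We may assume $d\ge k+1$. Let $y^l$ and $b^{S'}$ be the scalar families formed by the coordinates along $e_l$ and $e_{S'}$. Put $x_l=\|y^l\|_2$ and $z_{S'}=\|b^{S'}\|_2$. The coordinate of $\Lambda(y,b)$ along $e_S$ is $\sum_{l\in S}\pm\Lambda(y^l,b^{S-l})$. By \eqref{eq:dwz}, its $\ell_2$ norm is at most $\sum_{l\in S}x_lz_{S-l}$. By duality, it is enough to show that for every nonnegative $\phi$ on the $(k+1)$-subsets of $[d]$,
\[
\sum_S\phi_S\sum_{l\in S}x_lz_{S-l}\le\sqrt{5/\kappa}\;|x|\,|z|\Big(\sum_S\phi_S^2s(S)^2\Big)^{1/2}.
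\]
By continuity and scaling, assume $\phi>0$ and $\sum_S\phi_S^2=1$. Let $S$ be a random set with law $\phi_S^2$. After Cauchy--Schwarz in $z$, our goal is
\begin{equation}\label{eq:Q}
Q:=\sum_{|S'|=k}\Big(\sum_{l\notin S'}x_l\phi_{S'+l}\Big)^2\le\frac5\kappa\,|x|^2\,\E[s(S)^2].
\end{equation}

Let $P_{ll'}=\Pr[l\in S,\ l'\notin S]$. Expanding the squares and applying Cauchy--Schwarz to the sum over $S'$ gives
\[
Q\le|x|^2+\sum_{l\ne l'}x_lx_{l'}\sqrt{P_{ll'}P_{l'l}} .
\]
The matrix $P$ is zero if $d=k+1$, and otherwise has positive off-diagonal entries. By the Perron--Frobenius theorem, $Pv=\rho v$ for some $\rho\ge0$ and some $v>0$ with $\sum_lv_l=k+1$. Since
\[
2x_lx_{l'}\sqrt{P_{ll'}P_{l'l}}\le x_l^2P_{ll'}\frac{v_{l'}}{v_l}+x_{l'}^2P_{l'l}\frac{v_l}{v_{l'}},
\]
we obtain $Q\le(1+\rho)|x|^2$.

To bound $\rho$, let $\xi$ be the indicator vector of $S$ and let $G=\E[\xi\xi^\top]\succeq0$. Both $\xi$ and $v$ have coordinate sum $k+1$, so
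\[
\rho v=\E[\xi(\one-\xi)^\top v]=\E[\xi\xi^\top(\one-v)]=G(\one-v).
\]
This says that $v$ minimizes the convex quadratic $u\mapsto(\one-u)^\top G(\one-u)+\rho|u|^2$. The minimum value is $\rho(\one-v)^\top v+\rho|v|^2=\rho(k+1)$. Evaluating at $u=\theta$ gives $\E[s(S)^2]+\rho|\theta|^2\ge\rho(k+1)$, that is, $\rho\le\E[s(S)^2]/\kappa$. Finally, \eqref{eq:s} and $\kappa\ge1$ give $1\le4\E[s(S)^2]/\kappa$. Adding the two bounds proves \eqref{eq:Q}.
\end{proof}

\section{Analysis of the Search}\label{sec:search}

The proof of Lemma~\ref{lem:tri} uses two tools, both valid for $2<p\le\infty$. For a function $f$ and an $m\times m$ matrix $B$ with singular values $\sigma_1\ge\dots\ge\sigma_m$, write $f(B)=\sum_lf(\sigma_l)$. Let
\[
g(\sigma)=1-(1-\sigma)_+^2 .
\]
This is the relaxation of rank studied by Larsson and Olsson \cite{LO}, and the first tool is a form of their convex envelope bound. For an SVD $B=U\diag(\sigma)W^\top$, put $Z(B)=U\diag((1-\sigma)_+)W^\top$. Let $\mathcal E$ be the set of matrices whose singular values are all at least $1$. By Mirsky's inequality, $B+Z(B)$ is a nearest point of $\mathcal E$ to $B$ in Frobenius norm. So
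\begin{equation}\label{eq:dist}
m-g(B)=\|Z(B)\|_F^2=\operatorname{dist}_F(B,\mathcal E)^2 .
\end{equation}

\begin{lemma}\label{lem:rank}
If $\rank(B+E)\le k$, then $g(B)\le k+\|E\|_F^2-2\langle Z(B),E\rangle$.
\end{lemma}
\begin{proof}
By \eqref{eq:dist}, $\|Z(B)-E\|_F^2\ge\operatorname{dist}_F(B+E,\mathcal E)^2\ge m-k$. Expand the left side.
\end{proof}

The second tool is a rescaling. Put $r=\frac12-\frac1p$. For positive weight vectors $\alpha,\beta\in\R^m$, define
\[
\widetilde B_{ai}=(\alpha_a\beta_i)^rB_{ai},\qquad N=(\|\alpha\|_1\|\beta\|_1)^{2r}.
\]
Rescaling preserves rank, and H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|\widetilde B\|_F^2\le N\|B\|_p^2 .
\end{equation}

\begin{lemma}[Balanced weights]\label{lem:bal}
Let $f=g$, or let $p<\infty$ and $f(\sigma)=1-(1+\sigma)^{-p}$. Fix $C\ge1$. Given $X$ and $0<\delta\le1$, one can find in time $\poly(m,1/\delta)$ weights with $N=O(m)$ and the following property. If $\widetilde X=U\diag(\sigma)W^\top$ is an SVD and $\tau_l=\sigma_lf'(\sigma_l)$, then for all $a$ and $i$,
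\begin{equation}\label{eq:bal}
\sum_l\tau_lU_{al}^2\le\frac{CN\alpha_a}{\|\alpha\|_1},\qquad
\sum_l\tau_lW_{il}^2\le\frac{CN\beta_i}{\|\beta\|_1},\qquad
CN-2\delta\le\sum_l\tau_l\le CN .
\end{equation}
\end{lemma}

The weights are found by coordinate ascent. The proof is in Appendix~\ref{app:bal}.

\begin{proof}[Proof of Lemma~\ref{lem:tri}]
Let $X=A-\Delta$ and $E=\Delta-\Delta^*$, so that $X+E=X^*$. If $\rank(X)\le k$, we have outcome (i). Otherwise apply Lemma~\ref{lem:bal} with $f(\sigma)=1-(1+\sigma)^{-p}$, $C=4p^3$ and $\delta=1$. Discard the zero singular values and their singular vectors. Then $\tau_l=p\sigma_l(1+\sigma_l)^{-p-1}>0$. Define
\[
T_0=\diag(\alpha)^{-r}\,U\diag(\tau)^r,\qquad Y_0=\diag(\tau)^{1/2}\,W^\top\diag(\beta)^{-r}.
\]
Since $r+\frac12=1-\frac1p$,
\begin{equation}\label{eq:fact}
X=T_0\diag\big(\sigma_l\tau_l^{1/p-1}\big)Y_0 .
\end{equation}
We claim that
\begin{equation}\label{eq:norms}
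\|T_0\|_{2\to p}\,\|Y_0\|_{2,p}\le CN^r .
\end{equation}
By \eqref{eq:bal}, $\|Y_0\|_{2,p}^p\le\sum_i\beta_i^{1-p/2}(CN\beta_i/\|\beta\|_1)^{p/2}$, so $\|Y_0\|_{2,p}\le(CN)^{1/2}\|\beta\|_1^{-r}$. For $T_0$, consider $F_z=\diag(\alpha)^{-1/2}U\diag(\tau)^{z/2}$. When $\operatorname{Re}z=0$, this is an isometry from $\ell_2$ into $L_2(\alpha)$. When $\operatorname{Re}z=1$, its norm from $\ell_2$ to $\ell_\infty$ is at most $(CN/\|\alpha\|_1)^{1/2}$, by \eqref{eq:bal}. Stein interpolation (Appendix~\ref{app:interp}) gives
\[
\|T_0\|_{2\to p}=\|F_{2r}\|_{\ell_2\to L_p(\alpha)}\le(CN/\|\alpha\|_1)^r .
\]
The product of the two bounds is $C^{r+1/2}N^r$, which proves \eqref{eq:norms}.

Now set
\[
N_0=(3C/\eps)^p,\qquad\eta=N_0^{-p/2},\qquad K=16N_0/\eta .
\]
The procedure uses the first of the following cases that applies. In checking that a cut contains $\Delta^*$, we use $\|E\|_p\le2$ and hence $\|\widetilde E\|_F^2\le4N$.

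\medskip\noindent\textbf{Case 1: $g(\frac p2\widetilde X)>k+p^2N+2$.} Let $Z=Z(\frac p2\widetilde X)$. Lemma~\ref{lem:rank}, applied to $\frac p2\widetilde X$ and $\frac p2\widetilde E$, gives $-\langle Z,\widetilde E\rangle>2/p$. The functional $\ell(B)=-\langle Z,\widetilde B\rangle/\sqrt{mN}$ satisfies $|\ell(B)|\le\|B\|_p$ by \eqref{eq:holder}. It defines a cut that contains $\Delta^*$ and has margin $2/(p\sqrt{mN})=\Omega(1/m)$. This is outcome (ii).

\medskip\noindent\textbf{Case 2: $N\ge N_0$.} Put $\theta_l=f(\sigma_l)<1$. From $(1-p\sigma/2)_+^2\le e^{-p\sigma}\le(1+\sigma)^{-p}$ we get $\theta_l\le g(p\sigma_l/2)$. As Case 1 does not apply, $\sum_l\theta_l\le k+p^2N+2$. Also $\theta_l\ge\sigma_l/(1+\sigma_l)$, so $\theta_l(1-\theta_l)\ge\tau_l/p$. Hence
\[
\kappa=k+1-\sum_l\theta_l+\sum_l\theta_l(1-\theta_l)\ge-1-p^2N+\frac{4p^3N-2}{p}\ge N\ge1 .
\]
Let $H=(I-\Theta)^{-1}Y_0$ and $T=T_0\diag(\lambda)$, where
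\[
\lambda_l=(1-\theta_l)\sigma_l\tau_l^{1/p-1}=\frac{1+\sigma_l}{p}\,\tau_l^{1/p}\le1 .
\]
Then $X=TH$ by \eqref{eq:fact}, and $\rank(H)>k$. By \eqref{eq:norms}, the soft factorization $A=\Delta+TH$ has cost at most
\[
\|\Delta\|_p+\sqrt{5/N}\,CN^r=\|\Delta\|_p+\sqrt5\,CN^{-1/p}\le\|\Delta\|_p+\eps .
\]
This is outcome (i).

\medskip\noindent\textbf{Case 3: $N<N_0$ and $\sigma_{k+1}\le\eta$.} Let $X'$ be the rank-$k$ matrix obtained by keeping the terms $l\le k$ in \eqref{eq:fact}. Since $(1+\eta)^{p+1}\le2<p$, every $l>k$ has $\tau_l\ge\sigma_l$, and so $\sigma_l\tau_l^{1/p-1}\le\eta^{1/p}=N_0^{-1/2}$. Bounding $X-X'$ column by column and using \eqref{eq:norms},
\[
\|X-X'\|_p\le N_0^{-1/2}\,CN_0^r=\eps/3 .
\]
Thus $X'$ gives outcome (i).

\medskip\noindent\textbf{Case 4: $N<N_0$ and $\sigma_{k+1}>\eta$.} Let $\mathcal I=\{l\le k+1:\sigma_l\le K\}$. Each $l\in\mathcal I$ has $\tau_l\ge\eta(1+K)^{-p-1}$. By \eqref{eq:bal},
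\[
|\mathcal I|\le j_0:=CN_0(1+K)^{p+1}/\eta=\poly(1/\eps).
\]
Let $\Sigma=\diag(\sigma_1,\dots,\sigma_{k+1})$ and $E'=(U_l^\top\widetilde EW_{l'})_{l,l'\le k+1}$. The matrix $\Sigma+E'$ is a compression of $\widetilde{X^*}$, so it has a unit null vector $x$. Since $\|E'\|_{2\to2}\le2\sqrt{N_0}$, we have $|\Sigma x|=|E'x|\le2\sqrt{N_0}$. The restriction $x'$ of $x$ to $\mathcal I$ therefore satisfies $|x-x'|\le2\sqrt{N_0}/K$, and
\[
\eta\le x^\top\Sigma x=-x^\top E'x\le|x'^\top E'x'|+\frac{8N_0}K\le j_0\max_{l,l'\in\mathcal I}|E'_{ll'}|+\frac\eta2 .
\]
In particular $\mathcal I$ is nonempty. We return the cuts defined by the functionals $\pm U_l^\top\widetilde BW_{l'}/\sqrt{N_0}$, for $l,l'\in\mathcal I$, each with margin $\eta/(2j_0\sqrt{N_0})$. These functionals have norm at most $1$ by \eqref{eq:holder}. There are at most $2j_0^2$ cuts, and one of them contains $\Delta^*$. This is outcome (iii).
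\end{proof}

\section{Analysis for the Maximum Norm}

The space $\ell_\infty$ is not uniformly convex, so we do not branch. We instead keep exact constants in the cuts, and round by choosing a set of locally maximal volume, as in \cite{GT}.

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
Assume $\eps<1$, and let $\delta$ be a small constant multiple of $\eps$. By trying $O(\delta^{-1}\log m)$ scalings, we may assume $1/(1+\delta)\le\OPT\le1$. A run that exceeds the step bound below is abandoned.

\medskip\noindent\emph{Search.} We maintain $\Delta$ with $\|\Delta\|_\infty\le1$, starting from $0$. Put $X=A-\Delta$ and $E=\Delta-\Delta^*$, and apply Lemma~\ref{lem:bal} with $f=g$ and $C=2$. By \eqref{eq:holder},
\[
\|\widetilde E\|_F^2=\|\widetilde{\Delta^*}\|_F^2-\|\widetilde\Delta\|_F^2+2\langle\widetilde\Delta,\widetilde E\rangle\le N+2\langle\widetilde\Delta,\widetilde E\rangle .
\]
Let $Y$ be the rescaling of $\widetilde\Delta-Z(\widetilde X)$, so that $\|Y\|_F\le\sqrt N(\sqrt N+1)=O(m)$. Lemma~\ref{lem:rank} gives $g(\widetilde X)\le k+N+2\langle Y,E\rangle$.

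If $g(\widetilde X)>k+N+\delta$, then $\langle Y,E\rangle>\delta/2$. We subtract $\delta Y/(2\|Y\|_F^2)$ from $\Delta$, clip the entries to $[-1,1]$, and repeat. Each such step lowers $\|E\|_F^2$ by $\Omega(\delta^2/m^2)$, and initially $\|E\|_F^2\le m^2$. After $O(m^4/\delta^2)$ steps we therefore have $g(\widetilde X)\le k+N+\delta$.

\medskip\noindent\emph{Factorization.} Discard the zero singular values and put $\theta_l=\min(\sigma_l,1)$. Then $\tau_l=2\theta_l(1-\theta_l)$ and $g(\sigma_l)=\theta_l^2+\tau_l$. By \eqref{eq:bal}, $|\theta|^2\le k-N+3\delta$. Write $X=TH$ with
\[
T=\|\beta\|_1^{-1/2}\diag(\alpha)^{-1/2}U\diag(t_l),\qquad
H=\|\beta\|_1^{1/2}\diag(\sigma_l/t_l)\,W^\top\diag(\beta)^{-1/2}.
\]
Here $t_l=\sqrt{\tau_l/2}$ if $\sigma_l<1$, and $t_l=(\delta\|\beta\|_1\min_a\alpha_a)^{1/2}$ otherwise. In both cases $(1-\theta_l)\sigma_l/t_l=\sqrt{\tau_l/2}$. Since $N=\|\alpha\|_1\|\beta\|_1$, the bounds \eqref{eq:bal} give
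\[
|T^a|^2\le1+\delta,\qquad|(I-\Theta)H_i|^2\le N\qquad\text{for all }a,i .
\]

\noindent\emph{Rounding.} Let $G=I+H^\top H/(k+1)$, and let $G_L$ denote its principal submatrix on $L$. For $|L|=k+1$, the formula for the optimal value of ridge regression gives
\[
k+1-\tr G_L^{-1}=\min_B\Big(\|B\|_F^2+\frac{\|(I-B)H_L\|_F^2}{k+1}\Big)\le|\theta|^2+N\le k+3\delta .
\]
So $\tr G_L^{-1}\ge1-3\delta$. Starting from the greedy set for the Gram matrix $G$, make single exchanges while one increases $\det G_J$ by a factor above $1+\delta$. By \cite{CM}, this stops after $O(\delta^{-1}k\log(k+1))$ exchanges.

Let $J$ be the final set, $i\notin J$ and $L=J+i$. Since $(G_L^{-1})_{jj}=\det G_{L-j}/\det G_L$,
\[
(G_L^{-1})_{ii}\ge\frac{1-3\delta}{(1+\delta)(k+1)} .
\]
The vector $c=G_L^{-1}e_i/(G_L^{-1})_{ii}$ has $c_i=1$ and $c^\top G_Lc=1/(G_L^{-1})_{ii}$. The distance from $A_i$ to the span of $A_J$ is therefore at most
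\begin{align*}
\|A_Lc\|_\infty&\le\sqrt{k+1}\,|c|+\sqrt{1+\delta}\,|H_Lc|\\
&\le\sqrt{(2+\delta)(k+1)\,c^\top G_Lc}\;\le\;(k+1)\sqrt{\frac{(2+\delta)(1+\delta)}{1-3\delta}} .
\end{align*}
As $\OPT\ge1/(1+\delta)$, the theorem follows.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Dan et al.\ \cite{DWZ} show that $c_{p,k}$ cannot be improved when $k+1$ is a power of two. A small change to their example covers every $k$. Let $A$ be the square matrix of order $k+1$ whose first row is $\one^\top$ and whose other rows are $s(e_j-e_{j+1})^\top$, for $j\le k$. Replacing the first row by zero shows that $\OPT\le(k+1)^{1/p}$. Omitting column $j$ costs $\min\{\|Ac\|_p:c_j=1\}\le k+1$. As $s\to\infty$ the minimizer tends to $\one$, so this cost tends to $k+1$.

Thus the ratio in Theorem~\ref{thm:main} is optimal up to $1+\eps$ for every $k$. We do not know whether the factor $\sqrt2$ in Theorem~\ref{thm:inf} can be removed. Our search uses \eqref{eq:holder}, and so does not cover $p<2$.

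\appendix
\section{Interpolation Theorems}\label{app:interp}

We use two standard extensions of the Riesz--Thorin theorem. All spaces are complex and finite-dimensional, and $2\le p\le\infty$.

\medskip\noindent\textbf{Bilinear interpolation} \cite[Theorems 4.4.1 and 5.1.2]{BL}. Let $F$ be a bilinear map whose arguments and values are finite families of vectors in Hilbert spaces. Suppose that $\|F(y,b)\|_{2,q}\le K_q\|y\|_{2,q}\|b\|_{2,q}$ for $q=2$ and $q=\infty$. Then the same holds for $q=p$, with constant $K_2^{2/p}K_\infty^{1-2/p}$.

\medskip\noindent\textbf{Stein interpolation} \cite{Ste}. Write $\|x\|_{L_p(\alpha)}^p=\sum_a\alpha_a|x_a|^p$. Let $F_z$ be an entire family of matrices that is bounded on the strip $0\le\operatorname{Re}z\le1$. Suppose that $\|F_z\|_{\ell_2\to L_2(\alpha)}\le K_2$ when $\operatorname{Re}z=0$, and $\|F_z\|_{\ell_2\to\ell_\infty}\le K_\infty$ when $\operatorname{Re}z=1$. Then $\|F_{1-2/p}\|_{\ell_2\to L_p(\alpha)}\le K_2^{2/p}K_\infty^{1-2/p}$.

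\section{Proof of Lemma~\ref{lem:bal}}\label{app:bal}

\noindent\emph{Rescaling one row.} Let $B=U\diag(\sigma)W^\top$, and let $D=I+te_ae_a^\top$ with $|t|\le1/10$. We claim that
\begin{equation}\label{eq:smooth}
f(DB)\ge f(B)+t\sum_l\sigma_lf'(\sigma_l)U_{al}^2-O(t^2),
\end{equation}
with an absolute constant, however large $B$ is. The same then holds for columns, by transposition.

First let $f=g$ and $Z=Z(B)$. Split $B=B_>+B_\le$ according to whether the singular value exceeds $2$, and let $\mathcal U$ be the range of $B_>$. There is an orthogonal matrix $R$ with $R\mathcal U=D\mathcal U$ and $\|R-I\|_F=O(|t|)$. If $\mathcal U\perp e_a$, take $R=I$. Otherwise let $u\in\mathcal U$ be a unit vector orthogonal to $\mathcal U\cap e_a^\perp$. That subspace is fixed by $D$ and is also orthogonal to $Du$. So we can take the plane rotation sending $u$ to $Du/|Du|$.

The two summands of $B'=DB_>+R(B_\le+Z)$ have orthogonal ranges and orthogonal row spaces. Their ranks add up to $m$, and their nonzero singular values are at least $1$. Hence $B'\in\mathcal E$. Moreover,
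\[
B'-DB=Z+(R-I)(B_\le+Z)-te_ae_a^\top B_\le ,
\]
and the last two terms have Frobenius norm $O(|t|)$. The matrix $P=Z(B_\le+Z)^\top$ is symmetric and positive semidefinite, so $\langle Z,(R-I)(B_\le+Z)\rangle=\langle P,R-I\rangle\le0$. By \eqref{eq:dist},
\[
m-g(DB)\le\|B'-DB\|_F^2\le m-g(B)-2t\,(ZB_\le^\top)_{aa}+O(t^2).
\]
Since $2(ZB_\le^\top)_{aa}=\sum_l\sigma_lg'(\sigma_l)U_{al}^2$, this is \eqref{eq:smooth}.

For the other choice of $f$, let $\psi(\sigma)=(1+\sigma)^{-p}$. Taylor's formula gives
\[
\psi(\sigma)=\int_0^\infty(1-\sigma/w)_+^2\;\tfrac12w^2|\psi'''(w)|\,dw .
\]
Setting $\sigma=0$ shows that $\frac12w^2|\psi'''(w)|\,dw$ is a probability measure. So $f$ is an average of the functions $g(\sigma/w)$. Applying \eqref{eq:smooth} for $g$ to $B/w$ and averaging proves it for $f$. In both cases $0\le f\le1$ and $0\le\sigma f'(\sigma)\le1/2$.

\medskip\noindent\emph{Coordinate ascent.} Consider the potential
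\[
\Phi(\alpha,\beta)=\frac1rf(\widetilde X)+\frac\delta m\sum_a\log(m\alpha_a)+\frac\delta m\sum_i\log(m\beta_i)-\frac{CN}{2r}.
\]
We start from $\alpha=\beta=\one/m$, where $\Phi\ge-C/(2r)$. By concavity of the logarithm,
\[
\Phi\le\frac mr+\frac{\delta\log N-CN}{2r}\le\frac mr-\frac{CN}{4r}.
\]
So $\Phi$ can increase by only $O(m)$ in total, and $N=O(m)$ throughout any ascent.

By \eqref{eq:smooth}, adding a small $t$ to $\log\alpha_a$ changes $\Phi$ by at least $t\,\partial_a-O(mt^2)$, where
\[
\partial_a=\sum_l\tau_lU_{al}^2+\frac\delta m-\frac{CN\alpha_a}{\|\alpha\|_1}.
\]
The analogous statement holds for $\log\beta_i$. While one of these $2m$ quantities exceeds $\delta/m$ in absolute value, we take a step of the same sign whose size is a small constant times $\delta/m^2$. Each step gains $\Omega(\delta^2/m^3)$, so the ascent stops after $O(m^4/\delta^2)$ steps, each using one SVD.

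At the end, $\partial_a\le\delta/m$ is the first inequality of \eqref{eq:bal}, and the second follows in the same way for columns. Summing $-\delta/m\le\partial_a\le\delta/m$ over $a$ gives the bounds on $\sum_l\tau_l$. \qed

\end{document}
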